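# Complete masking of interactions by an active environment and its thermodynamic price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active environment can hide the interaction between two particles from their equal-time mutual information. We determine when it can hide the interaction from their entire trajectories, and we bound the heat that this requires. We consider overdamped particles at a common temperature with smooth many-body forces. The environment is stationary, receives no feedback, and applies to each particle its own random force field of finite mean square. In a periodic box, two internal force fields can generate the same trajectory law if and only if they have the same nonreciprocal part, and they then generate exactly the same set of laws. In particular, every reciprocal interaction in the box, however strong or nonlinear, is cancelled by a suitably designed environment, in which the particles move exactly as independent Brownian motions. Nonreciprocal interactions can never be masked in this way, in the box or in open space. Whenever the observed motion is a diffusion with smooth drift, the hidden entropy production is twice the information rate between particles and environment, and it is bounded below by a semidefinite function of the hidden couplings. For masking symmetric harmonic networks the bound is attained, and equals $2|g|$ for two particles with coupling $g$. For weak periodic pair interactions on graphs of bounded degree it gives the correct order, linear in the coupling and in the number of bonds.

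## I. Introduction

When the parts of a system fluctuate together, they may be acting on one another, or they may be responding to something that we do not observe. The ambiguity is familiar from gene expression [1] and from colloids in bacterial suspensions [2]. It is most acute when both causes are present, because they can compete.

Nicoletti and Busiello approached this problem through the stationary mutual information. They showed that internal and environmental contributions sometimes add [3], and they measured the failure of additivity by an interference term, $I_{xy}=I^{\rm int}_{xy}+I^{\rm env}_{xy}+\Xi_{xy}$ [4]. For two harmonically coupled particles in an active Ornstein–Uhlenbeck bath, they found a band of total destructive interference on which $I_{xy}=0$ [5]. They observed that the two contributions cannot in general be separated, and they left open how interference is related to entropy production. The decomposition has since been extended to linear systems with correlated noise [6]. These results concern one equal-time statistic, so one might expect the full trajectories to expose the interaction.

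Trading an interaction for a random field is an old idea. It underlies the Hubbard–Stratonovich transformation [7], Wyner's common information [8], Poisson representations of spin systems [9], and stochastic mean-field methods [10, 11]. These methods represent a coupled system through uncoupled ones, sometimes with complex fields. Masking poses a different problem. The particles keep interacting in every realization of the environment, and their dependence must disappear only on average. On the thermodynamic side, dissipation has been related to force fluctuations [12], to information about active noise [13], to information in infinitesimal displacements [14], and to nonreciprocity [15, 16]. To our knowledge, neither the class of interactions that can be masked nor a lower bound on the cost of masking has been established.

In this work, we first show that trajectories determine the nonreciprocal part of the interactions, and that any error in the apparent reciprocal part is paid for in heat (Theorem 1). We then compute the exact price of masking a harmonic network (Proposition 2). Our main result (Theorem 3) is that, in a periodic box, trajectories determine nothing else. For any observed law, Markovian or not, the reciprocal part can be changed at will by changing the environment, at finite dissipation. Finally, we estimate the price for large nonlinear networks and apply the results to the other models of Ref. [5].

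## II. Interacting particles in a shared environment

We consider $N\ge2$ particles, each moving in the periodic box $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or in $\mathbb R^d$. In units where the mobility and $k_BT$ equal one,

$$dX_i=\big[F_i(X)+f_i(X_i,t)\big]dt+\sqrt2\,dB_i .\tag{1}$$

The internal force $F$ is smooth and may depend on all positions. The *environment* $f$ is a stationary random process whose paths are right-continuous, with left limits, in the space of smooth vector fields. The fields $f_i$ may be arbitrarily correlated, but each depends only on the position of its own particle. The bath of Ref. [5] is the case $f_1=f_2=\gamma\eta(t)$.

A *steady state* of $F$ is a jointly stationary pair $(f,X)$ with two properties.

- Given the whole realization of $f$, the process $X$ solves Eq. (1). That is, the increments of $B$ after any time are independent of $f$ and of the past of $X$. This expresses the absence of feedback.
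- The quantities $F(X_0)$ and $f(X_0,0)$ are square integrable, and so is $X_0$ in open space.

Let $\rho_t$ be the density of $X_t$ given $f$. The entropy production rate of the particles is [17]

$$\sigma=\big\langle|U_0-\nabla\log\rho_0(X_0)|^2\big\rangle,\qquad U_t=F(X_t)+f(X_t,t).$$

It does not include any cost of generating the environment.

We define the *nonreciprocity* of $F$ as the collection of $d\times d$ matrices

$$\Omega_{ij}[F]=\nabla_jF_i-(\nabla_iF_j)^T,\qquad i\ne j,$$

and call $F$ *reciprocal* if they all vanish. Conservative forces are reciprocal. We say that $F$ is *completely masked* in a steady state if the trajectories of the particles are mutually independent. For two particles this implies $\Xi_{xy}=-(I^{\rm int}_{xy}+I^{\rm env}_{xy})$, the most negative value possible.

### A. Forward and backward drifts

Let $m$ be the uniform law and $r=0$ in the box. In open space, let $m$ be the standard Gaussian law and $r(x)=-x$. We write $H$ for relative entropy.

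We use the following time-reversal theorem [18, 19]. Suppose that a Markov process with marginals $\rho_t$ solves $dX=u\,dt+\sqrt2\,dB$ on $[0,T]$, and that the left side of

$$H(\rho_0|m)+\tfrac14\Big\langle\int_0^T|u-r|^2dt\Big\rangle=H(\rho_T|m)+\tfrac14\Big\langle\int_0^T|\hat u-r|^2dt\Big\rangle\tag{2}$$

is finite. Then $\rho_t$ has a weak gradient for almost every $t$, the reversed process solves an equation of the same form with drift $\hat u=-u+2\nabla\log\rho_t$, and Eq. (2) holds.

The theorem applies to any steady state, conditionally on $f$. Indeed, relative to $m$, the unit-time transition density of the diffusion with drift $r$ is bounded in the box. In open space it is at most a constant times $e^{|x|^2/2}$, where $x$ is the starting point. Girsanov's formula on $[-1,0]$ and convexity of $H$ then give $\langle H(\rho_0|m)\rangle<\infty$.

Set $\hat U_t=-U_t+2\nabla\log\rho_t(X_t)$. By stationarity, statements that hold for almost every $t$ hold at $t=0$, and we drop this subscript. Averaging Eq. (2) over $f$ gives

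$$\langle|U-r|^2\rangle=\langle|\hat U-r|^2\rangle<\infty,\qquad \sigma=\tfrac14\langle|U-\hat U|^2\rangle.\tag{3}$$

### B. Apparent interactions and entropy production

Let $C(x)=\mathrm{Cov}(U\,|\,X_0=x)$ be the covariance of the unobserved force. For off-diagonal blocks $Y_{ij}=Y_{ji}^T$, define

$$\mathcal N(Y)=\min\{\operatorname{tr}G:\ G\succeq0,\ G_{ij}=Y_{ij}\text{ for }i\ne j\}.$$

For two particles, $\mathcal N(Y)=2\|Y_{12}\|_*$, where $\|\cdot\|_*$ is the sum of the singular values.

**Theorem 1.** *In the box or in open space, the law of $X$ determines matrix-valued functions $A_{ij}(x)$, $i\neq j$, and a number $\sigma_0$ such that every steady state with this law satisfies*

$$A_{ij}-\nabla_jF_i=\tfrac12C_{ij}\quad\text{almost surely},\qquad \sigma=\sigma_0+\tfrac12\langle\operatorname{tr}C\rangle .\tag{4}$$

*Moreover:*

*(a) The law of $X$ determines $\Omega[F]$, and $\sigma\ge\sigma_0+\langle\mathcal N(A-\nabla F)\rangle$.*

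*(b) If $F$ is completely masked, then $A=0$ and $F$ is reciprocal.*

*(c) Suppose that $X$ has the law of a stationary diffusion with smooth drift $b$, noise $\sqrt2\,dB$, and entropy production $\sigma_b$. Let $\dot I=\lim_{T\to\infty}T^{-1}I(f;X_{[0,T]})$. Then*

$$\sigma-\sigma_b=2\dot I\ \ge\ \big\langle\mathcal N\big(\nabla(b-F)\big)\big\rangle .\tag{5}$$

*Proof.* Consider the difference quotients $D^\pm=(X_{\pm\delta}-X_0)/\delta$ of Nelson [20], taken along the continuous lift in the box. Measurable stationary processes with finite variance are continuous in mean square. Hence $\langle D^+|f,X_0\rangle\to U$ and $\langle D^-|f,X_0\rangle\to\hat U$ in $L^2$ as $\delta\to0$.

Given $f$ and $X_0$, the past and the future are independent. It follows that

$$b=\langle U|X_0\rangle,\qquad \hat b=\langle\hat U|X_0\rangle,\qquad K=\mathrm{Cov}(U,\hat U|X_0)$$

are the limits of $\langle D^+|X_0\rangle$, $\langle D^-|X_0\rangle$ and $\mathrm{Cov}(D^+,D^-|X_0)$. They are therefore determined by the law of $X$.

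Let $a$ and $c$ be coordinates of different particles, and let $\varphi$ be a smooth function with compact support. We have $U_c+\hat U_c=2\partial_c\log\rho$, and $f_a$ does not depend on $x_c$. Integration by parts at fixed $f$ gives

$$\langle\varphi\,U_a(U_c+\hat U_c)\rangle=-2\langle U_a\partial_c\varphi+\varphi\,\partial_cF_a\rangle .$$

Conditioning on $X_0$ and rearranging,

$$\big\langle\varphi\,(\tfrac12C_{ac}+\partial_cF_a)\big\rangle=-\big\langle b_a\partial_c\varphi+\tfrac12\varphi\,[K_{ac}+b_a(b_c+\hat b_c)]\big\rangle .\tag{6}$$

The right side depends only on the law of $X$, so $A_{ac}=\frac12C_{ac}+\partial_cF_a$ does too. Next, Eq. (3) gives

$$\sigma=\tfrac12\langle|U-r|^2\rangle-\tfrac12\langle(U-r)\cdot(\hat U-r)\rangle .$$

This is the second identity in Eq. (4), with $\sigma_0=\frac12\langle(b-r)\cdot(b-\hat b)-\operatorname{tr}K\rangle$.

(a) Since $C$ is symmetric, $\Omega_{ij}[F]=A_{ij}-A_{ji}^T$ almost surely. The law of $X_0$ has full support, because the noise is nondegenerate and the drift is locally bounded. By continuity, $\Omega[F]$ is determined everywhere. The inequality holds because $G=C/2$ is admissible in the definition of $\mathcal N$.

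(b) For independent trajectories, $K_{ac}=0$ and $b_a$ depends only on the position of its own particle. The identity $\langle\chi(b_c+\hat b_c)\rangle=-2\langle\partial_c\chi\rangle$ holds for test functions $\chi$. It extends to $\chi=\varphi b_a$ on approximating $b_a$ in $L^2$ by smooth functions of that position. The right side of Eq. (6) then vanishes. Thus $A=0$ and $\Omega[F]=0$.

(c) The drift of $X$ in its own filtration is a conditional expectation of $U$, so it is square integrable and agrees with the function $b$ above. The same law is therefore a steady state of the force $b$ with no environment, for which $C=0$. Equation (4) for that steady state gives $A_{ij}=\nabla_jb_i$ and $\sigma_0=\sigma_b$. For the original steady state, Girsanov's formula gives

$$I(f;X_{[0,T]})=I(f;X_0)+\tfrac T4\langle|U-b|^2\rangle .$$

Here $I(f;X_0)\le\langle H(\rho_0|m)\rangle<\infty$, so $\dot I=\frac14\langle\operatorname{tr}C\rangle$. ∎

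The second identity in Eq. (4) is a form of the variance sum rule of Ref. [12]. The first identity links it to masking. The discrepancy between apparent and true couplings is the off-diagonal part of a positive matrix, and the trace of that matrix must be dissipated. The special role of the antisymmetric part recalls the invariance of the curl among diffusions with the same bridges [21].

## III. Complete masking in harmonic potentials

We begin with particles on the line and $F=-x+Jx$, where $J$ is symmetric with zero diagonal.

**Proposition 2.** *Among all steady states in which the particles move as independent diffusions with smooth drifts, the least entropy production is*

$$\sigma_{\min}=\mathcal N(-J)=\max_{s_i\in\mathbb R^N,\ |s_i|=1}\ \sum_{i\ne j}J_{ij}\,s_i\cdot s_j .$$

*It is attained by an Ornstein–Uhlenbeck bath together with static harmonic traps.*

*Proof.* The lower bound is Eq. (5). The second expression for $\mathcal N(-J)$ follows by semidefinite duality, as in the relaxation of the maximum cut problem [22].

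Let $G$ attain $\mathcal N(-J)$ and fix $\beta>0$. Take $f_i=(1-\beta-G_{ii})x_i+\eta_i(t)$, where $\eta$ is a centered Gaussian process with

$$\langle\eta(t)\eta(0)^T\rangle=(2G+G^2/\beta)\,e^{-\beta|t|}.$$

The total force is $-(\beta+G)x+\eta$. The eigenmodes of $G$ are independent, and a mode with eigenvalue $u\ge0$ has power spectrum

$$\frac{1}{(\beta+u)^2+\omega^2}\left[2+\frac{2(2\beta u+u^2)}{\beta^2+\omega^2}\right]=\frac2{\beta^2+\omega^2}.$$

Hence the particles are independent equilibrium Ornstein–Uhlenbeck processes. In each mode, $\langle x^2\rangle=1/\beta$ and $\langle\eta x\rangle=u/\beta$, so $\mathrm{Var}(\eta|x)=2u$. Equation (4) gives $\sigma=\operatorname{tr}G$. ∎

For two particles with $J_{12}=g$, the price is $2|g|$. If $-1<g<0$, the choice $\beta=1-|g|$ needs no additional trap and gives $\eta_1=\eta_2$. This is the harmonic model of Ref. [5], with bath timescale and variance

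$$\alpha=\frac1{1-|g|},\qquad D_\gamma=\frac{2|g|}{1-|g|}.$$

At this point of the band of total destructive interference, the whole trajectories are independent.

Along the band, a direct calculation gives $\sigma=2|g|/[\alpha(1-|g|)]$. Hiding the interaction from a snapshot thus becomes free in a slow bath. Making the particles independent diffusions costs at least $2|g|$ in every environment.

## IV. Complete masking in nonlinear force fields

We now show that this cancellation does not rely on linearity.

**Theorem 3.** *For smooth forces $F$ and $\tilde F$ in the periodic box, the following are equivalent.*

*(i) $\Omega[F]=\Omega[\tilde F]$.*

*(ii) Some law of $X$ occurs both in a steady state of $F$ and in a steady state of $\tilde F$.*

*(iii) The steady states of $F$ and of $\tilde F$ generate the same set of laws of $X$.*

Taking $\tilde F=0$ with no environment, and using Theorem 1(b), we obtain the following.

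**Corollary.** *In the periodic box, $F$ can be completely masked if and only if it is reciprocal. In that case it has a steady state, with finite entropy production, in which the particles are independent free Brownian motions.*

Steady states exist for $f=0$, so (iii) implies (ii). Theorem 1(a) shows that (ii) implies (i). To prove that (i) implies (iii), we start from a steady state $(\tilde f,X)$ of $\tilde F$ and construct a steady state of $F$ with the same law of $X$.

The idea is to make fictitious noisy measurements of the trajectory, backward in time. Conditioning on their record adds a force $2\nabla\log h$, while averaging over the record changes nothing. We design the measurements so that the added force is always $F-\tilde F$ plus one-body terms. The record can then be sampled in advance and played forward as an environment.

The conditioning is Doob's transformation. Its use to preserve a marginal law is in the spirit of Markov intertwinings [23] and stochastic localization [24]. The main difficulty is that the terms to be cancelled depend on $\nabla\log h$ itself, so the measurements must adapt to the record.

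### A. Reduction to one-body equations

Let $v(k)$ be the Fourier coefficients of $F-\tilde F$. Condition (i) reads $v_ik_j^T=k_iv_j^T$ for $i\ne j$. If at least two blocks of $k$ are nonzero, this forces $v(k)$ to be parallel to $k$. If only $k_j$ is nonzero, it forces $v_i=0$ for $i\neq j$. Hence $F-\tilde F$ is a smooth periodic gradient plus static one-body forces. The latter can be absorbed into the environment, so we assume

$$F=\tilde F+\nabla W .$$

Fix a realization of $\tilde f$. Let $P$ be the conditional law of $X$. In this section, $\rho_t$ denotes its marginals and $L=\Delta+(\tilde F+\tilde f)\cdot\nabla$ its generator. We look for positive functions $\phi_j(x_j,t)$ and set

$$h=e^{W/2}\prod_j\phi_j,\qquad f_j=\tilde f_j+2\nabla\log\phi_j .$$

Then $\tilde F+\tilde f+2\nabla\log h=F+f$, as required. With $z_j=(1,\tilde f_j,\nabla\log\phi_j)\in\mathbb R^{1+2d}$, differentiation gives

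$$\frac{Lh}{h}=\sum_j\left[\frac{\Delta\phi_j+\tilde f_j\cdot\nabla\phi_j}{\phi_j}+Y_j(x)\cdot z_j\right],\tag{7}$$

$$Y_j=\Big(\tfrac12\Delta_jW+\tfrac14|\nabla_jW|^2+\tfrac12\tilde F_j\cdot\nabla_jW,\ \ \tfrac12\nabla_jW,\ \ F_j\Big).$$

Only the terms $Y_j\cdot z_j$ couple different particles. We represent them as averages of positive products.

Expand $Y_j$ as an absolutely convergent sum of terms $y\,e\cos(k\cdot x+\theta)$, with $y\ge0$ and $e$ a unit vector. For each term, let $S=\{j\}\cup\{i:k_i\ne0\}$. Draw phases $(\vartheta_i)_{i\in S}$ uniformly subject to $\sum_i\vartheta_i=\theta$ modulo $2\pi$, and put $w_i=\frac12\cos(k_i\cdot x_i+\vartheta_i)$. A *mark* $\mu$ consists of $j$, the Fourier term, and the phases. Define

$$\lambda_\mu(x,t)=\big(|z_j|+w_j\,e\cdot z_j\big)\prod_{i\in S\setminus\{j\}}(1+w_i).\tag{8}$$

This is a product of positive smooth one-body functions, and

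$$2^{-|S|}\le\lambda_\mu\le(3/2)^{|S|}|z_j| .$$

The product of the $w_i$ over any nonempty proper subset of $S$ has mean zero. Over all of $S$, it has mean $2^{1-2|S|}\cos(k\cdot x+\theta)$. We therefore give each Fourier term the mass $2^{2|S|-1}y$. This defines a finite measure $\nu$ on marks. If $\kappa_j$ is the total mass of the marks with index $j$, then

$$\int(\lambda_\mu-1)\,d\nu=\sum_j\big[\kappa_j(|z_j|-1)+Y_j\cdot z_j\big].\tag{9}$$

### B. The random fields

Fix a period $\tau\ge1$ and a final time $T\in\tau\mathbb N$. Under a reference law $\Pi$, marks arrive as a Poisson process of intensity $dt\,d\nu$. In addition, each particle tosses a fair coin at every multiple of $\tau$ before $T$. We call the marks and coins together the *record*.

Start from $\phi_j(T-)=1$ and evolve backward in time by three rules.

1. Between events,
$$-\partial_t\phi_j=\Delta\phi_j+\tilde f_j\cdot\nabla\phi_j-\kappa_j(|z_j|-1)\phi_j .\tag{10}$$
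2. At a mark, multiply each $\phi_i$ by its factor in Eq. (8), so that $h_{t-}=\lambda_\mu h_t$.
3. At a coin toss, multiply $\phi_i$ by $\lambda=(\min\phi_i)/\phi_i$ for heads, and by $\lambda=2-(\min\phi_i)/\phi_i$ for tails.

The two coin factors are positive and average to one. Heads makes $\phi_i$ constant, which will allow us to remove the dependence on $T$.

These rules are well posed. The nonlinear term in Eq. (10) is

$$|z_j|\phi_j=\big[(1+|\tilde f_j|^2)\phi_j^2+|\nabla\phi_j|^2\big]^{1/2},$$

a norm of $(\phi_j,\nabla\phi_j)$. It is globally Lipschitz, so the usual contraction argument gives a unique solution. It can also be written as a linear combination of $\phi_j$ and $\nabla\phi_j$ whose coefficients are bounded in terms of $\sup|\tilde f|$ alone. Positive data therefore remain positive. Parabolic regularity then keeps smooth data smooth.

We also use Aronson's bounds [25]. For a heat equation on the torus with bounded lower-order coefficients, the fundamental solution over a fixed time lies between two positive constants that depend only on that time and on the coefficient bounds. Over a period without marks, this gives

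$$\min\phi_j(n\tau)\ge c_1\int\phi_j\big((n+1)\tau-\big)\,dx_j .\tag{11}$$

It also gives $\rho_{(n+1)\tau}\le c_2$. The positive constants $c_1,c_2$ depend on $\tilde f$ only through its supremum over that period, and they do not depend on $\phi$.

### C. Preserving the law of the trajectories

For a time interval $I$, let

$$\Lambda_I=\prod_{\text{events in }I}\lambda(X_t,t)\;\exp\Big[-\int_Idt\int\big(\lambda_\mu(X_t,t)-1\big)d\nu\Big].$$

For $s<T$, define a measure on trajectories and records in $[s,T]$ by

$$dQ_T=Z^{-1}e^{W(X_T)/2}\,\Lambda_{[s,T)}\,dP\,d\Pi,\qquad Z=\big\langle e^{W(X_T)/2}\big\rangle_P .\tag{12}$$

We examine this measure first at fixed record and then at fixed trajectory.

*Fixed record.* Equations (7), (9) and (10) give $(\partial_t+L)h=h\int(\lambda_\mu-1)d\nu$ between events. At an event, the jumps of $h$ and $\Lambda$ cancel. Hence $M_t=h_t(X_t)\Lambda_{[s,t]}$ is a continuous bounded $P$-martingale, with $dM=\sqrt2\,M\,\nabla\log h\cdot dB$. By Girsanov's theorem, given the record, $X$ solves Eq. (1) with force $F+f$.

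*Fixed trajectory.* In backward time, $\Lambda$ is the likelihood ratio of a marked point process with predictable intensity $\lambda_\mu(X_t,t)\,d\nu$, together with coins of probabilities $\lambda/2$ [26]. It is a nonnegative local martingale under $\Pi$. We must prove that its mean is one, and we do so with an entropy estimate. We take $s=0$, since other intervals are treated identically.

Truncate the construction when $\max_j\sup_x|z_j|$ first exceeds a level $R$, going backward. From then on, set every $\lambda$ equal to one and let $h$ solve $-\partial_th=Lh$. The intensities are now bounded, so the truncated measure $Q^R$ is a probability measure. Its $X$-marginal is $P$ weighted by $e^{W(X_T)/2}/Z$. Its relative entropy $H_R=H(Q^R|P\otimes\Pi)$ is finite and satisfies

$$H_R\le\tfrac12\operatorname{osc}W+\frac T\tau N\log2+\Big\langle\int_0^Tdt\int\psi(\lambda_\mu)\,d\nu\Big\rangle_{Q^R}.\tag{13}$$

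Here $\operatorname{osc}W=\max W-\min W$ and $\psi(\lambda)=\lambda\log\lambda-\lambda+1\le1+\lambda^{3/2}$.

The fixed-record calculation also applies to $Q^R$. Conditioning on the record and using Girsanov's entropy formula gives

$$\Big\langle\int_0^T|\nabla\log h|^2dt\Big\rangle_{Q^R}\le H_R .\tag{14}$$

Before truncation, $|z_j|\le1+|\tilde f_j|+\frac12|\nabla_jW|+|\nabla_j\log h|$. The upper bound on $\lambda_\mu$ and Young's inequality therefore yield

$$\int\psi(\lambda_\mu)\,d\nu\le\tfrac12|\nabla\log h|^2+c_3\sum_j\Big[\kappa_j^4+\kappa_j\big(1+\|\nabla_jW\|_\infty^{3/2}+|\tilde f_j|^{3/2}\big)\Big],$$

where $c_3$ depends only on the largest $|S|$. After truncation the left side is zero.

By Eq. (14), the first term on the right contributes at most $H_R/2$ to Eq. (13), and it can be absorbed. The term containing $\tilde f$ is controlled because the $X$-marginal has density at most $e^{\operatorname{osc}W/2}$ relative to $P$. Thus $H_R$ is bounded uniformly in $R$, and the truncated densities are uniformly integrable.

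Under $\Pi$ there are finitely many events, so each realization is unaffected by truncation for large $R$. It follows that $Q_T$ has mass one. Hence $\Lambda$ is a true backward martingale for $P$-almost every trajectory. This has two consequences.

- The $X$-marginal of $Q_T$ is $P$ weighted by $e^{W(X_T)/2}/Z$.
- The measures (12) are consistent as $s$ decreases, so they define a law on $(-\infty,T]$. Given the record, $X$ solves Eq. (1) on this half-line.

By Fatou's lemma the entropy bound passes to $Q_T$, and Eq. (14) holds for $Q_T$ as well. Averaging over $\tilde f$, we obtain

$$\Big\langle\int_0^T|\nabla\log h|^2dt\Big\rangle\le\operatorname{osc}W+T\mathcal E,\tag{15}$$

$$\mathcal E=\frac{2N\log2}\tau+2c_3\sum_j\Big[\kappa_j^4+\kappa_j\big(1+\|\nabla_jW\|_\infty^{3/2}+e^{\operatorname{osc}W/2}\langle|\tilde f_j|^{3/2}\rangle\big)\Big].$$

The last average is taken in the given steady state of $\tilde F$, so $\mathcal E$ is finite.

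### D. The stationary limit

Fix $\tilde f$ again, and let $Z_n=\int h_{n\tau-}\,\rho_{n\tau}\,dx$. Condition on the record in $[n\tau,T)$. By the two martingale properties above, the trajectory and record in $[s,n\tau)$ then have density

$$h_{n\tau-}(X_{n\tau})\,\Lambda_{[s,n\tau)}/Z_n$$

relative to $P\otimes\Pi$. Our rules are homogeneous of degree one in each $\phi_j$. This density therefore depends on the later record only through

$$\Phi_n=\big(\nabla\log\phi_j(n\tau-)\big)_j .$$

So $\Phi_n$ is a Markov chain running backward, with transition laws that do not depend on $T$. Given $\Phi_n$, the law of $(f,X)$ before $n\tau$ is also independent of $T$.

Relative to $\Pi$, the record in $[n\tau,(n+1)\tau)$ has conditional density $Z_n/Z_{n+1}$. If this period contains no marks and all its coins show heads, then $\Phi_n=0$. By Eq. (11), this event has conditional probability at least

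$$\epsilon_n=2^{-N}e^{-\tau\sum_j\kappa_j}\,e^{-\operatorname{osc}W/2}\,c_1^N/c_2>0,$$

whatever the value of $\Phi_{n+1}$. The sequence $\epsilon_n$ is a stationary function of $\tilde f$. By recurrence, $\sum_{n\ge0}\epsilon_n=\infty$ almost surely.

Chains started at two different final times can be coupled to reach zero together with probability at least $\epsilon_n$ at step $n$. Consequently, as $T\to\infty$, the law of $(f,X)$ on every half-line $(-\infty,n\tau)$ converges in total variation. The limits define a law on the whole time axis. We check its properties in turn.

*Dynamics.* The condition that $X$ solves Eq. (1) given $f$ says that the increments of $\big[X-\int(F+f)dt\big]/\sqrt2$ are Brownian and independent of $f$ and of the past of $X$. On each half-line this is preserved under convergence in total variation. It then holds on the whole axis by letting $n\to\infty$.

*Observed law.* Before time $n\tau$, the $X$-marginal of $Q_T$ has density $\langle e^{W(X_T)/2}|X_{n\tau}\rangle_P/Z$ relative to $P$. Aronson's lower bound gives the transition kernel of $P$ over each period a uniform component, whose weights again form a positive stationary sequence. The oscillation of this density therefore tends to zero. Its mean is one, so the limiting marginal is exactly $P$.

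*Stationarity.* The construction commutes with time shifts by $\tau$. After averaging over $\tilde f$, the limit is invariant under these shifts. An additional independent shift, uniform in $[0,\tau)$, makes it stationary. This preserves Eq. (1), and it does not alter the averaged law of $X$, which was already stationary.

*Finite mean square.* Let $a_l$ be the mean of $\int_0^\tau|\nabla\log h|^2dt$ when the final time is $l\tau$. By shift invariance, Eq. (15) says that $a_1+\dots+a_l\le\operatorname{osc}W+l\tau\mathcal E$. Hence $\liminf a_l\le\tau\mathcal E$. Fatou's lemma gives, in the stationary limit,

$$\langle|\nabla\log h|^2\rangle\le\mathcal E .\tag{16}$$

Since $f=\tilde f-\nabla W+2\nabla\log h$, the force $f(X_0,0)$ is square integrable.

We have constructed a steady state of $F$ with the prescribed law of $X$. Its entropy production is finite by Eq. (3). Exchanging $F$ and $\tilde F$ completes the proof of Theorem 3. ∎

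The theorem has a direct consequence for the decomposition of Refs. [4, 5]. Take any trajectory law of two particles on a circle generated by a reciprocal force. The same law is generated by $\tilde F=a\nabla\cos(x_1-x_2)$, for every $a\ge0$. The internal information of this force increases continuously from zero to infinity with $a$. The observed trajectories are thus compatible with every value of $I^{\rm int}_{xy}$.

## V. Masking in networks and hierarchical systems

The construction also gives the order of the price in large systems. Consider a graph with $n_b$ bonds and maximal degree at most $q$. In the periodic box, let

$$F=-g\,\nabla\sum_{\text{bonds }\{i,j\}}w(x_i,x_j),$$

where $w$ is smooth and symmetric and $\nabla_1\nabla_2w\not\equiv0$.

**Proposition 4.** *Let $\sigma_{\min}$ be the infimum of $\sigma$ over the steady states of $F$ in which the particles are independent free Brownian motions. For $|g|\le1$,*

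$$c_-|g|\,n_b\le\sigma_{\min}\le c_+|g|\,n_b,$$

*where $c_\pm>0$ depend only on $w$ and $q$.*

*Proof.* A greedy choice gives at least $n_b/(2q)$ disjoint bonds. If $G\succeq0$, its trace is at least the sum of $2\|G_{ij}\|_*$ over these bonds. The positions are uniformly distributed. Equation (5) therefore gives the lower bound, with $c_-$ equal to the uniform average of $\|\nabla_1\nabla_2w\|_*/q$.

For the upper bound, use the construction with $\tilde F=0$ and $\tilde f=0$. Each $Y_j$ depends only on particle $j$ and its neighbors, and its derivatives of each order are $O(|g|)$. Hence $|S|\le q+1$ and $\kappa_j=O(|g|)$, with constants that depend only on $w$ and $q$. Isolated particles have $\kappa_j=0$. The total force is $2\nabla\log h$, so Eqs. (4) and (16) give $\sigma=2\langle|\nabla\log h|^2\rangle\le2\mathcal E$. Letting $\tau\to\infty$ proves the claim. ∎

We finally return to the remaining models of Ref. [5], which are set in open space. For the activation-function model,

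$$F=(-x+g\tanh y,\ -y+g\tanh x),\qquad \Omega_{12}=g(\operatorname{sech}^2y-\operatorname{sech}^2x).$$

This force is nonreciprocal for $g\neq0$, even though it is symmetric under exchange of the particles. The hierarchical models, in which $x$ acts on $y$ but not conversely, are nonreciprocal as well. By Theorem 1(b), no environment in our class makes their trajectories independent, even when their equal-time information vanishes.

Partial access to the bath removes more of the ambiguity. If particle $i$ is known to be shielded, so that $f_i=0$, then $C_{ij}=0$ for every $j$. By Eq. (4), the trajectories determine its couplings to all other particles, in both directions.

## VI. Discussions

We have characterized what trajectories can reveal about internal interactions when a feedback-free environment is unobserved. In a periodic box, they reveal exactly the nonreciprocity. The reciprocal part can be erased, created or replaced without changing any statistic of the motion. The total destructive interference found in Ref. [5] for harmonic forces is thus an instance of a phenomenon that extends to all smooth reciprocal forces in the box, and to all observation times at once.

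Dissipation limits this freedom. If the particles look like an equilibrium diffusion, they release $2k_BT$ of heat per nat of information shared with the environment, and the heat flux is at least the semidefinite function of the hidden couplings in Eq. (5). More generally, the trajectories and a measurement of $\sigma$ confine the true interactions to the set

$$\langle\mathcal N(A-\nabla F)\rangle\le\sigma-\sigma_0 .$$

Calorimetry therefore supplies a constraint that longer or finer tracking cannot provide.

The masking environments are designed for the interaction that they cancel, and they address each particle through its own position-dependent field. We do not claim that a generic bath, or a spatially uniform one, has this ability. In open space we have proved the obstruction and the heat bounds in general, but the existence of a mask only for harmonic forces. For weak nonlinear pair interactions we have determined the order of the minimal heat. Its exact value remains open.
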